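\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\K}{\mathcal{K}}
\newcommand{\ont}{\mathcal{O}}
\newcommand{\prog}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\KA}{\mathsf{KA}(\K)}
\newcommand{\OB}[1]{\mathsf{OB}_{\K,#1}}
\newcommand{\lfp}{\mathsf{lfp}}
\newcommand{\gfp}{\mathsf{gfp}}
\newcommand{\OpT}{\mathit{OpTrue}}
\newcommand{\OpF}{\mathit{OpFalse}}
\newcommand{\IFP}{\mathit{IFP}}
\newcommand{\AFP}{\mathit{AFP}}
\newcommand{\It}{I_{\mathrm{T}}}
\newcommand{\If}{I_{\mathrm{F}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\co}[1]{\overline{#1}}
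\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\dsl}{/\!/}
\newcommand{\naf}{{\sim}}

\title{A Short Proof that the Iterated and Alternating Fixpoints of Function-Free MKNF Hybrid Knowledge Bases Coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MKNF Hybrid Knowledge Bases join a Description Logic ontology to a logic program.
Alberti, Zese, Riguzzi and Lamma gave them an iterated fixpoint semantics that admits function symbols.
They showed, by nested inductions, that for function-free knowledge bases it yields the alternating fixpoint partition of Knorr, Alferes and Hitzler.
In this paper, we give a short proof of their theorem that does not follow the stages of the inner fixpoint computations.
After the definitions are rewritten, four one-line inclusions show that the iterated operator dominates the alternating one and agrees with it at the latter's least fixpoint.
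The two operators therefore have the same least fixpoint among all pairs of sets of atoms.
Function-freeness is used only to identify that fixpoint with the alternating fixpoint partition.
\end{abstract}

\section{Introduction}\label{sec:intro}

An application may have complete information about some of its predicates and only partial information about others.
Logic Programming suits the first kind and Description Logics (DLs) the second.
The Hybrid Knowledge Bases (HKBs) of Motik and Rosati~\cite{MR10} accommodate both within Lifschitz's logic of Minimal Knowledge with Negation as Failure (MKNF)~\cite{Lif91}.

Two classical constructions of the well-founded model of a logic program have been carried over to HKBs.
Knorr, Alferes and Hitzler~\cite{KAH11} adapted Van Gelder's alternating fixpoint~\cite{VG93}.
Alberti et al.\ adapted Przymusinski's iterated fixpoint~\cite{Prz89}, first in~\cite{ALRZ17} and then, with function symbols, in~\cite{AZRL22}.
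The main result of~\cite{AZRL22}, its Theorem~1, says that the two constructions agree on function-free HKBs.
It is proved there, after three monotonicity propositions, by an induction on the outer stages that contains five further inductions.
We know of no simpler earlier proof, although we have not examined the proofs in~\cite{ALRZ17} or in the later article~\cite{ALRZ25}.

In this paper, we prove the theorem by comparing the two operators directly.
Both revise a pair made of a set of true atoms and a set of false atoms.
They differ in one respect: the iterated operator also uses the pair to evaluate positive premises.
This can only add information, and it adds none if the alternating operator rederives the pair anyway.
Each of these two statements takes two lines to check, and together they force the least fixpoints to be equal.
No result of~\cite{AZRL22} is used, and the monotonicity of the iterated operator is not needed.
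The only induction left in the proof of the theorem is the textbook one showing that iteration reaches the least fixpoint in a finite lattice.

The closest precedent for this plan is Theorem~3.1 of Lonc and Truszczy\'nski~\cite{LT01}, on propositional normal programs.
They modify Van Gelder's operator by discarding rules whose head or positive body contains an atom already found false, and show that the new operator dominates the old one and agrees with it at the well-founded model.
We use the same scheme, with true atoms reused as well as false ones and with an ontology present.
Related equivalences are proved by Ji, Liu and You~\cite[Theorem~3.2]{JLY17}, for an operator on HKBs based on unfounded sets, and by Kettmann et al.~\cite[Section~5.1]{KSHS26}, for a construction in Przymusinski's style on extended logic programs.

Section~\ref{sec:background} recalls fixpoints, HKBs and the alternating fixpoint partition.
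Section~\ref{sec:ifp} recalls the iterated fixpoint semantics and rewrites its operators.
Section~\ref{sec:properties} contains the comparison and the theorem, and Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

In this section, we collect the standard facts and definitions on which the proof rests.

\subsection{Fixpoints}

By the Knaster--Tarski theorem~\cite{Tar55}, a monotonic operator $f$ on a complete lattice has a least fixpoint $\lfp(f)$ and a greatest fixpoint $\gfp(f)$, and
\begin{equation}\label{eq:kt}
f(x)\le x \quad\text{implies}\quad \lfp(f)\le x .
\end{equation}
We write $f\uparrow n$ for the result of applying $f$ to the least element $n$ times.
For monotonic $f$, induction gives $f\uparrow n\le f\uparrow(n+1)\le\lfp(f)$.
In a finite lattice this sequence becomes constant, and its final value is then $\lfp(f)$.

\subsection{MKNF-based Hybrid Knowledge Bases}

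An HKB is a pair $\K=\pair{\ont}{\prog}$, where $\ont$ is a finite set of DL axioms with first order translation $\pi(\ont)$, and $\prog$ is a finite set of rules
\[
h\leftarrow a_1,\dots,a_m,\naf b_1,\dots,\naf b_k .
\]
For such a rule $r$ we put $h(r)=h$, $B^+(r)=\{a_1,\dots,a_m\}$ and $B^-(r)=\{b_1,\dots,b_k\}$.
Rules may contain function symbols, as in~\cite{AZRL22}; if none does, $\K$ is \emph{function-free}.

From now on $\K$ is fixed, and $r$ ranges over the ground instances of its rules, formed from the constants and function symbols of $\K$.
The atoms of these instances make up the set $\KA$ of \emph{known atoms}, which is finite if $\K$ is function-free.
All sets of atoms below are subsets of $\KA$, and we write
\[
\co{X}=\KA\setminus X,\qquad
\OB{X}=\{\pi(\ont)\}\cup X,\qquad
D(X)=\{a\in\KA \mid \OB{X}\models a\}.
\]

The pairs $\I=\pair{\It}{\If}$ of sets of atoms, read as the true and the false atoms, form a complete lattice under componentwise inclusion, denoted by $\le$.
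A pair with disjoint components is a \emph{3-valued interpretation}.

\subsection{The alternating fixpoint partition}\label{sec:afp}

The construction of~\cite{KAH11} uses the immediate consequence operators of two reducts of $\K$ by a set $S$:
\begin{align*}
T_{\K/S}(X)&=D(X)\cup\{h(r)\mid B^+(r)\subseteq X,\ B^-(r)\cap S=\emptyset\},\\
T_{\K\dsl S}(X)&=D(X)\cup\{h(r)\mid B^+(r)\subseteq X,\ B^-(r)\cap S=\emptyset,\ \OB{S}\not\models\neg h(r)\}.
\end{align*}
Entailment is monotonic, so both sets grow with $X$ and shrink as $S$ grows.
Let $\Gamma(S)=\lfp(T_{\K/S})$ and $\Gamma'(S)=\lfp(T_{\K\dsl S})$.

\begin{definition}[Alternating fixpoint partition~\cite{KAH11}]\label{def:afp}
Let $\bP_0=\emptyset$, $\bN_0=\KA$, $\bP_{n+1}=\Gamma(\bN_n)$ and $\bN_{n+1}=\Gamma'(\bP_n)$.
The \emph{alternating fixpoint partition} of $\K$ is $(\bP_\omega,\bN_\omega)$, where $\bP_\omega=\bigcup_n\bP_n$ and $\bN_\omega=\bigcap_n\bN_n$.
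\end{definition}

Following Liu and You~\cite{LY22}, we regard one step of this recursion as an operator on all pairs:
\[
\AFP(\pair{P}{\co{N}})=\pair{\Gamma(N)}{\co{\Gamma'(P)}},
\qquad\text{so that}\qquad
\AFP\uparrow n=\pair{\bP_n}{\co{\bN_n}}.
\]
If $S\subseteq S'$, then $T_{\K/S'}(\Gamma(S))\subseteq T_{\K/S}(\Gamma(S))=\Gamma(S)$, so $\Gamma(S')\subseteq\Gamma(S)$ by~\eqref{eq:kt}.
The same argument applies to $\Gamma'$.
Hence $\AFP$ is monotonic.

\section{Iterated fixpoint semantics}\label{sec:ifp}

In this section, we state the semantics of Alberti et al.\ (Section~\ref{sec:operators}) and express it through the operators $T_{\K/S}$ and $T_{\K\dsl S}$ (Section~\ref{sec:rewriting}).

\subsection{Operators}\label{sec:operators}

\begin{definition}[Definitions 8--10 of~\cite{AZRL22}]\label{def:ifp}
Let $\I=\pair{\It}{\If}$ be a pair and $a$ a known atom.
\begin{itemize}
\item $a\in\OpT_\I(X)$ iff $a\in D(\It\cup X)$, or some $r$ with head $a$ has $B^+(r)\subseteq\It\cup X$ and $B^-(r)\subseteq\If$.
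\item $a\in\OpF_\I(Y)$ iff $a\notin D(\co{\If\cup Y})$ and at least one of the following holds:
  \begin{itemize}
  \item $\OB{\It}\models\neg a$;
  \item every $r$ with head $a$ has $B^+(r)\cap(\If\cup Y)\neq\emptyset$ or $B^-(r)\cap\It\neq\emptyset$.
  \end{itemize}
\end{itemize}
Put $\IFP(\I)=\pair{\lfp(\OpT_\I)}{\gfp(\OpF_\I)}$.
The \emph{iterated fixpoint semantics} of $\K$ is the least fixpoint of $\IFP$.
\end{definition}

The existence of these fixpoints is part of Proposition~\ref{prop:rewrite} and Theorem~\ref{thm:main}.
In~\cite{AZRL22} the definition is stated for 3-valued interpretations.
We read it on all pairs, because $\IFP$ need not preserve disjointness (Example~\ref{ex:loop}).
Corollary~\ref{cor:stages} shows that, under the assumptions of the theorem in~\cite{AZRL22}, both readings give the same least fixpoint.

\subsection{Rewriting the operators}\label{sec:rewriting}

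\begin{proposition}\label{prop:rewrite}
For every pair $\I=\pair{P}{\co{N}}$, the pair $\IFP(\I)$ is defined and equals $\pair{P^*}{\co{N^*}}$, where
\[
P^*=\lfp\bigl(X\mapsto T_{\K/N}(P\cup X)\bigr),\qquad
N^*=\lfp\bigl(X\mapsto T_{\K\dsl P}(N\cap X)\bigr).
\]
\end{proposition}

\begin{proof}
Both displayed maps are monotonic.
The first is $\OpT_\I$, since $B^-(r)\subseteq\co{N}$ means $B^-(r)\cap N=\emptyset$.

For the second, take $Y=\co{X}$, so that $\co{\If\cup Y}=N\cap X$, and negate the definition of $\OpF_\I$.
An atom $a$ lies outside $\OpF_\I(\co{X})$ iff either $a\in D(N\cap X)$, or else $\OB{P}\not\models\neg a$ and some $r$ with head $a$ has $B^+(r)\subseteq N\cap X$ and $B^-(r)\cap P=\emptyset$.
That is,
\[
\co{\OpF_\I(\co{X})}=T_{\K\dsl P}(N\cap X).
\]
So the fixpoints of $\OpF_\I$ are the complements of those of the second map, and the greatest is $\co{N^*}$.
\end{proof}

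\begin{example}\label{ex:loop}
Let $\ont=\emptyset$, $\prog=\{a\leftarrow a\}$ and $\I=\pair{\{a\}}{\emptyset}$.
Here $T_{\K/S}$ and $T_{\K\dsl S}$ are the identity for every $S$.
Thus $\AFP(\I)=\pair{\emptyset}{\{a\}}$, whereas $\IFP(\I)=\pair{\{a\}}{\{a\}}$.
In particular, the two operators are not equal in general.
\end{example}

\section{Properties}\label{sec:properties}

In this section, we compare $\IFP$ with $\AFP$ and deduce the theorem.

\begin{proposition}\label{prop:compare}
For every pair $\I$ we have $\AFP(\I)\le\IFP(\I)$, with equality if $\I\le\AFP(\I)$.
\end{proposition}

\begin{proof}
Let $\I=\pair{P}{\co{N}}$, $f=T_{\K/N}$ and $g=T_{\K\dsl P}$.
Then $\AFP(\I)=\pair{P'}{\co{N'}}$ with $P'=\lfp(f)$ and $N'=\lfp(g)$, while $\IFP(\I)=\pair{P^*}{\co{N^*}}$ as in Proposition~\ref{prop:rewrite}.
By~\eqref{eq:kt},
\begin{alignat*}{2}
f(P^*)&\subseteq f(P\cup P^*)=P^* &\qquad&\text{gives}\quad P'\subseteq P^*,\\
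g(N\cap N')&\subseteq g(N')=N' &&\text{gives}\quad N^*\subseteq N'.
\end{alignat*}
This is the inequality.
If $\I\le\AFP(\I)$, then $P\subseteq P'$ and $N^*\subseteq N'\subseteq N$.
By~\eqref{eq:kt} again,
\begin{alignat*}{2}
f(P\cup P')&=f(P')=P' &\qquad&\text{gives}\quad P^*\subseteq P',\\
g(N^*)&=g(N\cap N^*)=N^* &&\text{gives}\quad N'\subseteq N^*.
\end{alignat*}
So the two pairs are equal.
\end{proof}

The second sentence of the next statement is Theorem~1 of~\cite{AZRL22}.

\begin{theorem}\label{thm:main}
For every HKB $\K$, the operator $\IFP$ has a least fixpoint $\pair{\It}{\If}$ among all pairs, namely $\lfp(\AFP)$.
If $\K$ is function-free, then $(\It,\KA\setminus\If)$ is the alternating fixpoint partition of $\K$.
\end{theorem}

\begin{proof}
Let $\W=\lfp(\AFP)$.
The equality in Proposition~\ref{prop:compare} gives $\IFP(\W)=\AFP(\W)=\W$.
If $\I$ is any fixpoint of $\IFP$, the inequality gives $\AFP(\I)\le\I$, so $\W\le\I$ by~\eqref{eq:kt}.
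Hence $\W$ is the least fixpoint of $\IFP$.

If $\K$ is function-free, the lattice of pairs is finite, so the increasing sequence $\AFP\uparrow n=\pair{\bP_n}{\co{\bN_n}}$ ends at $\W$.
Therefore $\W=\pair{\bP_\omega}{\co{\bN_\omega}}$.
\end{proof}

Two details of~\cite{AZRL22} remain to be matched.
First, the proof given there also identifies the outer stages of the two constructions.
Second, that paper works with 3-valued interpretations, and assumes throughout that $\K$ is DL-safe and MKNF-coherent.
We have no use for DL-safety.
\emph{MKNF-coherence}~\cite{LY17} means that the set $M$ of models of $\OB{\bP_\omega}$ and the set $M'$ of models of $\OB{\bN_\omega}$ form a three-valued MKNF model $(M,M')$ of $\K$.
We use only the inclusion $M'\subseteq M$, which is part of the definition of such a model.

\begin{corollary}\label{cor:stages}
For every HKB $\K$ and every finite $n$, $\IFP\uparrow n=\pair{\bP_n}{\co{\bN_n}}$.
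If $\K$ is function-free and MKNF-coherent, these pairs and $\lfp(\IFP)$ are 3-valued interpretations, so $\lfp(\IFP)$ is also the least fixpoint of $\IFP$ among 3-valued interpretations.
\end{corollary}

\begin{proof}
The pairs $\I_n=\AFP\uparrow n$ satisfy $\I_n\le\AFP(\I_n)$, so $\IFP(\I_n)=\I_{n+1}$ by Proposition~\ref{prop:compare}.
This is the first claim.

Under the further assumptions, Theorem~\ref{thm:main} gives $\lfp(\IFP)=\lfp(\AFP)=\pair{\bP_\omega}{\co{\bN_\omega}}$, and in particular $\bN_\omega=\Gamma'(\bP_\omega)$.
Since $M'\subseteq M$, every atom of $\bP_\omega$ follows from $\OB{\bN_\omega}$.
Hence
\[
\bP_\omega\subseteq D(\bN_\omega)\subseteq T_{\K\dsl\bP_\omega}(\bN_\omega)=\bN_\omega .
\]
So $\lfp(\IFP)$ has disjoint components, and so have the pairs $\I_n$ below it.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

We gave a short proof that the iterated fixpoint semantics of a function-free HKB is its alternating fixpoint partition, up to complementing the set of false atoms.
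The argument consists of one rewriting of the definitions and four inclusions.
It also shows that, with function symbols allowed and both operators read on all pairs, the iterated fixpoint semantics exists and is the least fixpoint of the alternating operator.

The four inclusions use nothing about $f$ and $g$ except monotonicity.
It would be natural to apply them to the more precise operator of Liu and You~\cite{LY22}, with the aim of giving an iterated fixpoint form to the stronger well-founded construction that it defines.

\begin{thebibliography}{99}

\bibitem{ALRZ17}
M.~Alberti, E.~Lamma, F.~Riguzzi and R.~Zese (2017):
\emph{Iterated fixpoint well-founded semantics for hybrid knowledge bases}.
In: ICTCS/CILC 2017, CEUR Workshop Proceedings 1949, pp.~248--261.

\bibitem{ALRZ25}
M.~Alberti, E.~Lamma, F.~Riguzzi and R.~Zese (2025):
\emph{A semantics for probabilistic hybrid knowledge bases with function symbols}.
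Artificial Intelligence.

\bibitem{AZRL22}
M.~Alberti, R.~Zese, F.~Riguzzi and E.~Lamma (2022):
\emph{An iterative fixpoint semantics for MKNF hybrid knowledge bases with function symbols}.
In: ICLP 2022, EPTCS 364, pp.~65--78. arXiv:2208.03092.

\bibitem{JLY17}
J.~Ji, F.~Liu and J.-H.~You (2017):
\emph{Well-founded operators for normal hybrid MKNF knowledge bases}.
Theory and Practice of Logic Programming 17(5--6). arXiv:1707.01959.

\bibitem{KSHS26}
P.~Kettmann, H.~Strass, J.~Heyninck and J.~Spaans (2026):
\emph{Paraconsistent semantics for extended fuzzy logic programs via approximation fixpoint theory (extended version)}.
arXiv:2605.05286.

\bibitem{KAH11}
M.~Knorr, J.~J.~Alferes and P.~Hitzler (2011):
\emph{Local closed world reasoning with description logics under the well-founded semantics}.
Artificial Intelligence 175(9--10), pp.~1528--1554.

\bibitem{Lif91}
V.~Lifschitz (1991):
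\emph{Nonmonotonic databases and epistemic queries}.
In: IJCAI 1991, pp.~381--386.

\bibitem{LY17}
F.~Liu and J.-H.~You (2017):
\emph{Three-valued semantics for hybrid MKNF knowledge bases revisited}.
Artificial Intelligence 252, pp.~123--138.

\bibitem{LY22}
F.~Liu and J.-H.~You (2022):
\emph{Alternating fixpoint operator for hybrid MKNF knowledge bases as an approximator of AFT}.
Theory and Practice of Logic Programming 22(2). arXiv:2105.11071.

\bibitem{LT01}
Z.~Lonc and M.~Truszczy\'nski (2001):
\emph{On the problem of computing the well-founded semantics}.
Theory and Practice of Logic Programming 1(5). arXiv:cs/0101014.

\bibitem{MR10}
B.~Motik and R.~Rosati (2010):
\emph{Reconciling description logics and rules}.
Journal of the ACM 57(5), article 30.

\bibitem{Prz89}
T.~C.~Przymusinski (1989):
\emph{Every logic program has a natural stratification and an iterated least fixed point model}.
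In: PODS 1989, pp.~11--21.

\bibitem{Tar55}
A.~Tarski (1955):
\emph{A lattice-theoretical fixpoint theorem and its applications}.
Pacific Journal of Mathematics 5(2), pp.~285--309.

\bibitem{VG93}
A.~Van Gelder (1993):
\emph{The alternating fixpoint of logic programs with negation}.
Journal of Computer and System Sciences 47(1), pp.~185--221.

\end{thebibliography}

\end{document}
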